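\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\QOT}{\mathrm{QOT}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{Quadratically Regularized Optimal Transport on Unbounded Domains:\\ Sharp Localization and the Sparsity Horizon}
\author{Claude}
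\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth, compactly supported marginals, the optimizer of quadratically regularized optimal transport (QOT) lies in a tube of width $\eps^{1/(d+2)}$ around the Monge graph. Nguyen-Chi, Nguyen and Nguyen asked what happens for non-compact marginals such as Gaussians. We answer this for smooth, uniformly log-concave marginals on $\R^d$, without assuming that the Monge map is affine. No uniform tube exists, for any $\eps$. Instead there is a convex \emph{horizon} at distance of order $\sqrt{\log(1/\eps)}$. Everywhere inside it, the section of the support above $x$ has radius of order $(\eps/\rho(x))^{1/(d+2)}$, where $\rho$ is the source density. On it, the coupling converges to a universal profile that depends only on $d$. Beyond it, the sections grow like $\eps/\rho(x)$ and the mass is sent back to the horizon of the target. Consequently, the moments of the bias obey the $\eps^{1/(d+2)}$ law exactly when their order is below $d+2$. For affine Monge maps we also obtain two-sided support bounds for arbitrary marginals with finite second moments and for every $\eps$.
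\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two distributions through the cheapest way of rearranging one into the other. Many distributions to which it is applied, beginning with the Gaussian source of a generative model, charge the whole space.

Let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments, let $\Pi(\mu,\nu)$ be their set of couplings, and put
\[
\OT(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,d\pi .
\]
If $\mu$ has a density, the minimizer is carried by the graph of the Monge map $T=\nabla\varphi$, where $\varphi$ is convex \cite{Bre}.

\paragraph{Regularization and sparsity.}
For $\eps>0$, the QOT problem \cite{BSR,LMM,Nutz} is
\begin{equation}\label{eq:qot}
\QOT_\eps(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\int\tfrac12|x-y|^2\,d\pi+\frac\eps2\Big\|\frac{d\pi}{d(\mu\otimes\nu)}\Big\|^2_{L^2(\mu\otimes\nu)}\Big\}.
\end{equation}
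Its optimizer $\pi_\eps$ can vanish on large sets. This is the main reason to prefer it to the entropic optimizer.

\paragraph{Localization around the Monge coupling.}
For compactly supported marginals with bounded densities and a Lipschitz map $T$, Nguyen-Chi, Nguyen and Nguyen \cite{NNN} showed that $\spt\pi_\eps$ cannot approach $\gr T$ faster than $\eps^{1/(d+2)}$. They obtained the matching upper bound for affine $T$ by a reduction to self-transport. They left open the non-affine case and the non-compact case, singling out untruncated Gaussians. Gonz\'alez-Sanz and Nutz \cite{GN1,GN2} have since settled the first for smooth densities on smooth, uniformly convex, bounded domains.

We address the second, for affine and non-affine maps alike. The sharp compact results use a positive lower bound on the densities, which makes the regularization a small perturbation everywhere. On $\R^d$, however small $\eps$ is, the penalty dominates the cost outside a bounded set. We must therefore describe a region where $\pi_\eps$ does not resemble the Monge coupling, and show that this region does not disturb the rest.

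\paragraph{Contributions.}
Let $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ be smooth and uniformly log-concave (Assumption~\ref{as}), and set
\begin{equation}\label{eq:hR}
h(x)=\big(\eps e^{V(x)}\big)^{\frac1{d+2}},\qquad R=\sqrt{\log(1/\eps)} .
\end{equation}
We call the hypersurface $\{Rh=1\}$ the horizon.
\begin{enumerate}
\item \textbf{Sharp localization on $\R^d$.} We bound the error of the dual potentials at every point, and we bound the support from inside and outside by the same local radius (Theorems~\ref{thm:main} and~\ref{thm:support}). Up to and including the horizon, the section above $x$ lies between two balls centered at $T(x)$ with radii comparable to $h(x)$.
\item \textbf{A transition at the horizon.} Where $Rh\to0$, sections are asymptotically ellipsoids. Where $Rh\asymp1$, they are described by the unique solution of a one-dimensional integral equation (Theorem~\ref{thm:profile}). Where $Rh\to\infty$, the coupling follows a projection onto the target horizon instead of $T$ (Theorem~\ref{thm:clip}). The distance from $\spt\pi_\eps$ to $\gr T$ is always infinite (Proposition~\ref{prop:flare}).
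\item \textbf{All moments of the bias.} We find the order of $\int|y-T(x)|^m d\pi_\eps$ for every $m>0$. It changes at $m=d+2$ (Corollary~\ref{cor:mom}).
\item \textbf{Affine regime without regularity.} For every measure with finite second moment, we determine the self-transport potential pointwise up to the optimal factor $d+2$ (Theorem~\ref{thm:self}). This covers heavy tails, truncations and atoms.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:res} states the results. Section~\ref{sec:rel} compares them with earlier work, Section~\ref{sec:gauss} works out the Gaussian case, and Section~\ref{sec:con} concludes. Complete proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $|\cdot|$ for Euclidean and operator norms, $B(x,r)$ for closed balls, and $\omega_k$ for the volume of the unit ball of $\R^k$, with $\omega_0=1$. The directed Hausdorff distance is $\dist(X;Y)=\sup_{x\in X}\dist(x,Y)$. Put
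\[
\jp x=(1+|x|^2)^{1/2},\qquad \theta=\frac2{d+2},\qquad \kappa_k=\int_{\R^k}\big[1-\tfrac12|z|^2\big]_+dz=\frac{2^{1+k/2}\omega_k}{k+2}.
\]
The \emph{local radius} $\ell_\mu(x)>0$ is defined by
\begin{equation}\label{eq:ell}
\int\big[\ell_\mu(x)^2-|x-z|^2\big]_+\,\mu(dz)=2\eps .
\end{equation}
It is a pointwise analogue of the self-transport spread of Wiesel and Xu \cite{WX}. It is $1$-Lipschitz, because $(\ell+t)^2-(s+t)^2\ge\ell^2-s^2$ for $s\le\ell$ and $t\ge0$.

\subsection{Dual formulation of quadratically regularized optimal transport}
The cost in \eqref{eq:qot} may be replaced by $-x\cdot y\in L^2(\mu\otimes\nu)$. By \cite[Theorem~2.2]{Nutz}, there are $\varphi_\eps\in L^1(\mu)$ and $\psi_\eps\in L^1(\nu)$, which can be taken equal if $\mu=\nu$, such that
\[
\frac{d\pi_\eps}{d(\mu\otimes\nu)}=\frac{[\xi]_+}\eps,\qquad \xi(x,y)=x\cdot y-\varphi_\eps(x)-\psi_\eps(y).
\]
We choose the versions for which the \emph{row} and \emph{column} equations
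\begin{equation}\label{eq:marg}
\int[\xi(x,y)]_+\,\nu(dy)=\eps,\qquad\int[\xi(x,y)]_+\,\mu(dx)=\eps
\end{equation}
hold for all $x\in\R^d$ and all $y\in\R^d$, respectively. Define the section, the conditional law and the barycenter
\[
S_x=\{y:\xi(x,y)>0\},\qquad \pi^x_\eps=\eps^{-1}[\xi(x,\cdot)]_+\,\nu,\qquad T_\eps(x)=\frac1{\nu(S_x)}\int_{S_x}y\,d\nu .
\]
The inequality $\int_{S_x}\xi(x',y)\,d\nu\le\eps=\int_{S_x}\xi(x,y)\,d\nu$ says that $T_\eps(x)$ is a subgradient of $\varphi_\eps$ at $x$. This recovers the known fact \cite{WX} that both potentials are convex. Hence $S_x$ is open and convex, and Jensen's inequality gives
\begin{equation}\label{eq:bary}
T_\eps(x)\in S_x\cap\partial\varphi_\eps(x).
\end{equation}
The support of $\pi_\eps$ is the closure of $\{\xi>0\}\cap\spt(\mu\otimes\nu)$. The errors of the potentials are $u=\varphi-\varphi_\eps$ and $w=\varphi^*-\psi_\eps$, where $\varphi^*$ is the convex conjugate. Thus
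\[
\xi(x,y)=u(x)+w(y)-D_\varphi(x,y),\qquad D_\varphi(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y .
\]
Adding opposite constants to $u$ and $w$ leaves $\xi$ unchanged.

\section{Results}\label{sec:res}
The following assumption is in force except in Section~\ref{sec:affine}.

\begin{assumption}\label{as}
The marginals are $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$, with $V,W\in C^\infty(\R^d)$. For some $0<\alpha\le\beta$, we have $D^2V,D^2W\succeq\alpha I$ and $|D^kV|,|D^kW|\le\beta$ for $k=2,3,4$.
\end{assumption}

\paragraph{Remark on assumptions.}
This is the setting of Caffarelli's contraction theorem, with two more bounded derivatives. It contains all nondegenerate Gaussians and makes no hypothesis on $T$. Translating a marginal only translates $\pi_\eps$, so we take $\nabla V(0)=\nabla W(0)=0$. Unless stated otherwise, the constants $c,C>0$, the constants in $\asymp$, and the meaning of ``small $\eps$'' depend only on $d,\alpha,\beta$.

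For $\eta>0$ define the convex sets
\[
H_\eta=\{x:Rh(x)\le\eta\},\qquad H=H_1 .
\]
Every statement has a mirror image with $\mu$ and $\nu$ exchanged. We write $h_\nu,H^\nu_\eta,H^\nu$ for the objects built from $W$.

\begin{lemma}[The Monge map]\label{lem:monge}
Let $L=\sqrt{\beta/\alpha}$. Then $\varphi$ is smooth, $L^{-1}I\preceq D^2\varphi\preceq LI$, and $|D^k\varphi(x)|\le C\jp x^{k-2}$ for $1\le k\le5$. The function
\[
J=\log\det D^2\varphi=W\circ T-V
\]
satisfies $|J|+|\nabla J|\le C$.
\end{lemma}

In particular,
\begin{equation}\label{eq:D}
\tfrac1{2L}|y-T(x)|^2\le D_\varphi(x,y)\le\tfrac L2|y-T(x)|^2,\qquad \nabla W\circ T=(D^2\varphi)^{-1}(\nabla V+\nabla J).
\end{equation}

\begin{lemma}[The local radius]\label{lem:scale}
We have $\ell_\nu\circ T\asymp\ell_\mu$. Fix $\eta>0$ and let $\bar x$ be the nearest point of $H_\eta$ to $x$. With constants and a smallness threshold for $\eps$ that also depend on $\eta$,
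\begin{align}
\ell_\mu(x)&\asymp h(\bar x)+|x-\bar x|,\label{eq:s1}\\
\ell_\mu(x)^{d+2}e^{-V(x)}&\le C\eps\,e^{-cR\ell_\mu(x)}\label{eq:s2}
\end{align}
for all $x\in\R^d$. In particular, $\ell_\mu\le Ch$ everywhere and $\ell_\mu\asymp h$ on $H_\eta$.
\end{lemma}

\subsection{A pointwise bound on the bias}\label{sec:bias}
Consider the Monge--Amp\`ere operator and its linearization at $\varphi$:
\[
\cM[\Phi]=\log\det D^2\Phi+V-W(\nabla\Phi),\qquad \cL\chi=\tr\big((D^2\varphi)^{-1}D^2\chi\big)-\nabla W(T)\cdot\nabla\chi .
\]
We have $\cM[\varphi]=0$. The first step says that $\varphi_\eps$ is an approximate viscosity subsolution. It needs no regularity of $\varphi_\eps$ and no information about the tails.

\begin{lemma}[Touching from above]\label{lem:touch}
Let $\Lambda,\omega\ge1$ and $\Phi\in C^4(B(x_0,1/\omega))$. Suppose that the maximum of $\varphi_\eps-\Phi$ over this ball is attained at $x_0$, and put $y_0=\nabla\Phi(x_0)$. Assume $\Lambda^{-1}I\preceq D^2\Phi(x_0)\preceq\Lambda I$ and, for $j=1,2$,
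\[
|D^{j+2}\Phi|,\ |D^jV|\le\Lambda\omega^j\ \text{ on }B(x_0,1/\omega),\qquad |D^jW|\le\Lambda\omega^j\ \text{ on }B(y_0,1/\omega).
\]
If $\delta=\Lambda^3\omega h(x_0)\le c_d$, then $\cM[\Phi](x_0)\ge-C_d\delta^2$. Here $c_d,C_d>0$ depend only on $d$.
\end{lemma}

The second step spreads a lower bound on $u$ from a thin neighborhood of any set of fixed mass out to the horizon. The third step supplies such sets. In both, $r=N\eps^{1/(d+2)}$, $E^r=\{x:\dist(x,E)\le r\}$, and $\eps$ is small in terms of all parameters, including $N$.

\begin{proposition}[Barrier]\label{prop:barrier}
Given $\rho_0,c_0>0$, there are $\eta,N_0,C_0>0$, depending only on $d,\alpha,\beta,\rho_0,c_0$, with the following property. If $N\ge N_0$ and $E\subset B(0,\rho_0)$ is a Borel set with $\mu(E)\ge c_0$, then
\[
u\ge\min_{E^r}u-C_0h^2\quad\text{on }H_\eta .
\]
\end{proposition}

\begin{lemma}[Good points]\label{lem:good}
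If $N$ is large, there is a Borel set $\mathcal G\subset B(0,1)$ with $\Leb(\mathcal G)\ge\omega_d/2$ such that
\[
\min_{B(z,r)}u+\min_{B(T(z),r)}w\ge-Cr^2\qquad\text{for all }z\in\mathcal G .
\]
\end{lemma}

\begin{theorem}[Pointwise localization]\label{thm:main}
For small $\eps$, the additive constant can be chosen so that, on all of $\R^d$,
\begin{equation}\label{eq:pot}
|\varphi_\eps-\varphi|\le C\ell_\mu^2,\qquad|\psi_\eps-\varphi^*|\le C\ell_\nu^2 .
\end{equation}
Moreover, for every $x\in\R^d$ and $m>0$,
\begin{gather}
S_x\subset B\Big(T(x),\,Ch(x)\big(1+h(x)\jp x\big)^{d+1}\Big),\label{eq:sec}\\
\int|y-T(x)|^m\,\pi^x_\eps(dy)\asymp\ell_\mu(x)^m,\label{eq:cond}
\end{gather}
where the constants in \eqref{eq:cond} also depend on $m$.
\end{theorem}

\paragraph{Proof sketch.}
The bound on $\nabla J$ implies that $h^2$ is a strict supersolution of $\cL$ outside a fixed ball. A corrector moves the defect inside that ball onto $E^r$. We then touch $\varphi_\eps$ from above by $\varphi$ plus a large multiple of the corrected function. Lemma~\ref{lem:touch} excludes interior contact outside $E^r$. At a contact point near $\partial H_\eta$, the barrier is steep enough to force the section beyond the horizon of $\nu$, where there is too little mass for the row equation. This gives lower bounds on $u$ and $w$, and a lower bound on either one gives an upper bound on the other.

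\begin{corollary}[Moments of the bias]\label{cor:mom}
For $m>0$ and small $\eps$, with constants also depending on $m$,
\[
\int|y-T(x)|^m\,d\pi_\eps\asymp
\begin{cases}
\eps^{m/(d+2)},&m<d+2,\\
\eps\,\log^{d/2}(1/\eps),&m=d+2,\\
\eps\,\log^{d-m/2}(1/\eps),&m>d+2.
\end{cases}
\]
\end{corollary}

\subsection{The horizon and the shape of the support}\label{sec:hor}
The growth of the radius in \eqref{eq:sec} beyond the horizon is correct up to a power of $|x|$.

\begin{proposition}[No uniform tube]\label{prop:flare}
For all $\eps>0$ and $x\in\R^d$,
\[
\diam S_x\ge\Big(\frac\alpha{2\pi}\Big)^{\frac{d-1}2}\eps\,|\nabla V(x)|^2e^{V(x)} .
\]
Consequently $\dist(\spt\pi_\eps;\gr T)=\infty$.
\end{proposition}

To describe the transition we zoom in. Given $x_0,y_0\in\R^d$ and a positive definite matrix $A$, put
\begin{equation}\label{eq:zoom}
\lambda=\big(\eps e^{V(x_0)}\sqrt{\det A}\big)^{\frac1{d+2}},\qquad \tilde\xi(p,q)=\lambda^{-2}\xi\big(x_0+\lambda A^{-1/2}p,\ y_0+\lambda A^{1/2}q\big).
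\end{equation}
The limits will be self-transport problems for the infinite measures $e^{-b\cdot p}dp$. Let $\Gamma(t)=e^{\theta t}$ for $t\le0$ and $\Gamma(t)=(1+t)^2$ for $t\ge0$. A pair $(U,Z)$ of continuous functions on $\R^d$ is \emph{$b$-admissible} if $(|U(p)|+|Z(p)|)/\Gamma(b\cdot p)$ is bounded and its slack $\Xi(p,q)=U(p)+Z(q)-\frac12|p-q|^2$ satisfies
\[
\int[\Xi(p,q)]_+e^{-b\cdot q}dq=1\ \text{ for all }p,\qquad\int[\Xi(p,q)]_+e^{-b\cdot p}dp=1\ \text{ for all }q .
\]

\begin{lemma}[Rigidity]\label{lem:rigid}
Every $0$-admissible pair is constant. For $b\ne0$ there is at most one $b$-admissible pair.
\end{lemma}

The case $b=0$ is due to \cite[Proposition~3.1]{GN2}; we include a short proof.

\begin{theorem}[Universal profile]\label{thm:profile}
There is exactly one continuous $F:\R\to\R$ such that $F/\Gamma$ is bounded and
\begin{equation}\label{eq:F}
\kappa_{d-1}\int_\R\Big[F(s)+F(t)-\tfrac12(s-t)^2\Big]_+^{\frac{d+1}2}e^{-t}\,dt=1\qquad\text{for all }s\in\R,
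\end{equation}
and it is positive. Define
\[
F_0\equiv\tfrac12\kappa_d^{-\theta},\qquad F_b(p)=|b|^{-2}F\big(b\cdot p+(d+2)\log|b|\big)\quad(b\ne0).
\]
Let $\eps_n\to0$ and let $x_n$ be points at which $Rh$ stays bounded. The marginals may vary with $n$, with $\alpha,\beta$ fixed. Apply \eqref{eq:zoom} at $(x_n,T(x_n))$ with $A_n=DT(x_n)$. Then $b_n=\lambda_nA_n^{-1/2}\nabla V(x_n)$ is bounded, and if $b_n\to b$,
\[
\tilde\xi_n(p,q)\longrightarrow F_b(p)+F_b(q)-\tfrac12|p-q|^2\qquad\text{locally uniformly}.
\]
Moreover, $b=0$ if and only if $Rh(x_n)\to0$.
\end{theorem}

\paragraph{Proof sketch.}
Theorem~\ref{thm:main} gives compactness and the growth bound $\Gamma$. Since $\nabla J$ is bounded, the rescaled Monge map has constant Jacobian in the limit, so it becomes affine. The densities, however, vary by a factor of order one across a section at the horizon, and they become exponentials. Lemma~\ref{lem:rigid} identifies the limit.

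\medskip
Beyond the horizon the relevant map is the Bregman projection
\[
P(x)=\operatorname*{argmin}_{y\in H^\nu}D_\varphi(x,y).
\]

\begin{theorem}[The tails are clipped]\label{thm:clip}
There is $t_0$ such that the following holds for small $\eps$ and all $x$ with $t=R\ell_\mu(x)\ge t_0$. We have $|P(x)-T(x)|\asymp t/R$, whereas
\[
\pi^x_\eps\Big(B\big(P(x),\,C\sqrt{t\log t}/R\big)\Big)\ge1-\frac1t .
\]
With the normalization of Theorem~\ref{thm:main}, $|u(x)-D_\varphi(x,P(x))|\le Ct\log t/R^2$ and $u(x)\ge c\ell_\mu(x)^2$.
\end{theorem}

Together, the three regimes give inner bounds on the support that match the outer ones.

\begin{theorem}[Two-sided support bounds]\label{thm:support}
For small $\eps$,
\[
\big\{|y-T(x)|\le c(\ell_\mu(x)+\ell_\nu(y))\big\}\subset\spt\pi_\eps\subset\big\{|y-T(x)|\le C(\ell_\mu(x)+\ell_\nu(y))\big\}.
\]
In particular $\gr T\subset\spt\pi_\eps$. For every $x\in H$,
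\[
B\big(T(x),ch(x)\big)\subset S_x\subset B\big(T(x),Ch(x)\big).
\]
\end{theorem}

\subsection{Affine Monge maps: arbitrary marginals}\label{sec:affine}
Here $\mu$ is any probability measure on $\R^d$ with finite second moment, and $\eps>0$ is arbitrary. The next theorem relies only on Section~\ref{sec:pre}. It is used in the proofs of Lemma~\ref{lem:good} and Theorem~\ref{thm:profile}.

\begin{theorem}[Self-transport]\label{thm:self}
Let $\nu=\mu$, $\psi_\eps=\varphi_\eps$ and $f=\frac12|\cdot|^2-\varphi_\eps$, so that $\xi(x,y)=f(x)+f(y)-\frac12|x-y|^2$. Then
\[
\frac{\ell_\mu(x)^2}{d+2}\le2f(x)\le\ell_\mu(x)^2\qquad\text{for all }x\in\R^d .
\]
Neither constant can be improved.
\end{theorem}

\paragraph{Proof sketch.}
On $S_x\times S_x$, the kernel $\xi$ equals the Euclidean inner product up to functions of one variable. Its positive part has row integrals at most $\eps$. A Schur test turns this into a bound on a weighted covariance matrix of $S_x$, and taking the trace produces the factor $d+2$.

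\medskip
The reduction in the proof of \cite[Theorem~3.7]{NNN} transfers this to affine maps.

\begin{corollary}\label{cor:affine}
Let $T(x)=Ax+a$ with $A$ symmetric positive definite, and let $\nu=T_\#\mu$. Put $\mu_A=(A^{1/2})_\#\mu$ and $\ell_A(x)=\ell_{\mu_A}(A^{1/2}x)$. For $x,v\in\spt\mu$,
\[
|A^{1/2}(x-v)|^2<\frac{\ell_A(x)^2+\ell_A(v)^2}{d+2}\ \Longrightarrow\ (x,T(v))\in\spt\pi_\eps\ \Longrightarrow\ |A^{1/2}(x-v)|^2\le\ell_A(x)^2+\ell_A(v)^2 .
\]
\end{corollary}

\section{Related works}\label{sec:rel}
\subsection{Structure, potentials and value of QOT}
Duality is developed in \cite{LMM,Nutz}. The order $\eps^{2/(d+2)}$ of the value gap is due to Eckstein and Nutz \cite{EN}, and its leading constant to \cite{GGM,CGN}. The paraboloid profile that corresponds to $b=0$ appears in \cite{ZMMS,GGM}. Bounds on the value control the mean-squared bias \cite[Lemma~3.5]{NNN}. They do not detect the horizon, because the mass outside $H$ is of order $\eps$ up to logarithms.

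\subsection{Known quantitative bounds on the support}
Sharp rates were first proved in dimension one \cite{GN0} and for self-transport \cite{WX}. The bounds of \cite{WX} use the worst-case mass of a ball, whereas Theorem~\ref{thm:self} is pointwise. Interior regularity and interior section sizes are obtained in \cite{GK,GGK}; see \cite{CKX} for estimates up to the boundary.

The closest results are those of Gonz\'alez-Sanz and Nutz. For smooth densities bounded below on smooth, uniformly convex, bounded domains, \cite{GN1} proves the rates $\eps^{1/(d+2)}$ for the support and $\eps^{2/(d+2)}$ for the potentials. In that setting every moment of the bias has order $\eps^{m/(d+2)}$. The sequel \cite{GN2} proves that the support contains $\gr T$, and finds ellipsoidal interior profiles and a half-space boundary profile. Our plan of blowing up, classifying the limits, and constructing the profile from self-transport follows \cite{GN2}. The horizon differs from their boundary layer in that it moves with $\eps$, has mass on both sides, and has an unbounded profile. We know of no earlier sharp pointwise bounds on the support for marginals that charge all of $\R^d$.

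\paragraph{Origin of the tools.}
Lemma~\ref{lem:touch} treats \eqref{eq:marg} as a monotone scheme in the spirit of Barles and Souganidis \cite{BS}. Berman \cite{Ber} uses a related comparison for the Sinkhorn iteration. The bound on $\nabla J$ rests on Kolesnikov's curvature theorem \cite{Kol}, and Lemma~\ref{lem:rigid} uses the sliding method \cite{BN}.

\section{The Gaussian benchmark}\label{sec:gauss}
For $\mu=\nu=N(0,I)$ all quantities are explicit. The horizon is the sphere of radius $r_\eps$, where
\[
r_\eps^2=2\log(1/\eps)-(d+2)\log\log(1/\eps)-d\log(2\pi).
\]
Let $\eps\to0$. If $r_\eps(r_\eps-|x|)\to+\infty$, the section $S_x$ is asymptotic to the ball with center $x$ and radius
\[
\Big(\frac{d+2}{\omega_d}(2\pi)^{d/2}\,\eps\,e^{|x|^2/2}\Big)^{\frac1{d+2}} .
\]
The profile $F$ governs a shell of thickness of order $1/r_\eps$ around the horizon. Farther out, $P(x)=r_\eps x/|x|$. For all $x$ and $\eps$, we have $\diam S_x\ge\sqrt{2\pi}\,\eps|x|^2e^{|x|^2/2}$.

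Theorem~\ref{thm:self} also quantifies truncation. Condition both marginals on $B(0,\rho)$, with $1\le\rho\le r_\eps$. Since $\Leb(B(0,\rho)\cap B(x,s))\asymp s^d$ for $|x|\le\rho$ and $s\le1$, the proof of Lemma~\ref{lem:scale} still gives $\ell_\mu\asymp h$ on $B(0,\rho)$. Hence
\[
\sup_{(x,y)\in\spt\pi_\eps}|y-x|\asymp\big(\eps e^{\rho^2/2}\big)^{\frac1{d+2}},
\]
with constants depending only on $d$.

\section{Conclusion}\label{sec:con}
For smooth, uniformly log-concave marginals, QOT follows the Monge map at the scale $(\eps e^{V})^{1/(d+2)}$ until that scale reaches the length $1/R$ over which the density changes by a constant factor. There it passes through a universal profile, and farther out it clips the tails.

\paragraph{Limitations.}
Outside the affine regime we need Assumption~\ref{as}, and we do not track how the constants depend on $d,\alpha,\beta$. Corollary~\ref{cor:affine} covers empirical measures only when the samples are paired by $T$. We report no numerical experiments.

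\paragraph{Open questions.}
It remains to treat non-affine maps between heavy-tailed or multimodal laws, and independently sampled marginals.

\section*{Impact Statement}
The results are mathematical. They show that a QOT coupling treats rare points differently from typical ones, which users should take into account when tails matter.

\begin{thebibliography}{99}\small
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BS} G. Barles, P. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4, 1991.
\bibitem{BN} H. Berestycki, L. Nirenberg. On the method of moving planes and the sliding method. \emph{Bol. Soc. Brasil. Mat.} 22, 1991.
\bibitem{Ber} R. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge--Amp\`ere equations. \emph{Numer. Math.} 145, 2020.
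\bibitem{BSR} M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. \emph{AISTATS}, 2018.
\bibitem{Bre} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.
\bibitem{Caf90} L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Ann. of Math.} 131, 1990.
\bibitem{Caf00} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{CGN} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz, M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191.
\bibitem{CKX} X. Cheng, L. Koch, H. Xiao. Global regularity and sparsity for regularised optimal transport. arXiv:2610.01928.
\bibitem{CP} S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361, 2023.
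\bibitem{EN} S. Eckstein, M. Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.} 49, 2024.
\bibitem{Fig} A. Figalli. \emph{The Monge--Amp\`ere Equation and Its Applications}. EMS, 2017.
\bibitem{GGM} A. Garriz-Molina, A. Gonz\'alez-Sanz, G. Mordant. Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. Preprint, 2024.
\bibitem{GT} D. Gilbarg, N. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{GGK} A. Gonz\'alez-Sanz, R. Gvalani, L. Koch. Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.
\bibitem{GN0} A. Gonz\'alez-Sanz, M. Nutz. Sparsity of quadratically regularized optimal transport: scalar case. arXiv:2410.03353.
\bibitem{GN1} A. Gonz\'alez-Sanz, M. Nutz. Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400.
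\bibitem{GN2} A. Gonz\'alez-Sanz, M. Nutz. Geometry and convergence of quadratically regularized optimal transport II. arXiv:2610.02077.
\bibitem{GK} R. Gvalani, L. Koch. Sparsity and uniform regularity for regularised optimal transport. arXiv:2601.05130.
\bibitem{Kol} A. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.
\bibitem{LMM} D. Lorenz, P. Manns, C. Meyer. Quadratically regularized optimal transport. \emph{Appl. Math. Optim.} 83, 2021.
\bibitem{NNN} L. Nguyen-Chi, N. Nguyen, B. T. Nguyen. Quadratically regularized optimal transport: localization bounds and affine case analysis. \emph{ICML}, 2026. arXiv:2605.24644.
\bibitem{Nutz} M. Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847.
\bibitem{WX} J. Wiesel, X. Xu. Sparsity of quadratically regularized optimal transport: bounds on concentration and bias. arXiv:2410.03425.
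\bibitem{ZMMS} S. Zhang, G. Mordant, T. Matsumoto, G. Schiebinger. Manifold learning with sparse regularised optimal transport. Preprint, 2023.
\end{thebibliography}

\appendix
\section{Additional proofs}\label{app}
\subsection{Proof of the preliminary lemmas}
Assumption~\ref{as} gives $|V(0)|\le C$, $V(x)-V(0)\asymp|x|^2$ and $|\nabla V(x)|\asymp|x|$, and likewise for $W$. Since $H_\eta=\{V\le R^2-(d+2)\log(R/\eta)\}$, for $\eps$ small in terms of $\eta$ we have
\begin{equation}\label{eq:round}
B(0,cR)\subset H_\eta\subset B(0,CR),
\end{equation}
with $c,C$ independent of $\eta$. We use repeatedly that $V$ has bounded oscillation on $B(x,C/\jp x)$.

\begin{proof}[Proof of Lemma~\ref{lem:monge}]
Caffarelli's contraction theorem \cite{Caf00,CP} states that $D^2V\preceq\beta I$ and $D^2W\succeq\alpha I$ imply $D^2\varphi\preceq LI$. Applying it also to $T^{-1}$ gives the lower bound. Moreover $|T(0)|\le\int|y|\,d\nu+L\int|x|\,d\mu\le C$.

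Fix $z$ and put $\omega=\jp z$. The function $\hat\varphi(p)=\omega^2[\varphi(z+p/\omega)-\varphi(z)-T(z)\cdot p/\omega]$ has the same Hessian bounds and solves
\[
\log\det D^2\hat\varphi=J(z)+\hat W(\nabla\hat\varphi)-\hat V,
\]
where $\hat V(p)=V(z+p/\omega)-V(z)$ and $\hat W(q)=W(T(z)+q/\omega)-W(T(z))$. These two functions are bounded in $C^4$ on bounded sets, uniformly in $z$, and $|J|\le d\log L$. The right side is thus locally Lipschitz, and the interior estimate of \cite{Caf90} bounds $\hat\varphi$ locally in $C^{2,1/2}$. Differentiating the equation and applying Schauder estimates \cite{GT} three times gives a local $C^{5,1/2}$ bound. This yields the derivative bounds, and further iteration gives smoothness.

Differentiating $\cM[\varphi]=0$ gives $\cL(\partial_i\varphi)=-\partial_iV$. Therefore
\begin{align*}
\cL(W\circ T)&=\tr\big(D^2W(T)D^2\varphi\big)-\nabla W(T)\cdot\nabla V,\\
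\cL V&=\tr\big((D^2\varphi)^{-1}D^2V\big)-\nabla W(T)\cdot\nabla V .
\end{align*}
The unbounded terms cancel, so $|\cL J|\le C$.

The operator $\cL$ generates the Dirichlet form $\int\nabla g\cdot(D^2\varphi)^{-1}\nabla g\,d\mu$. It is the weighted Laplacian of $\R^d$ with the complete metric $D^2\varphi$ and the measure $\mu$. Kolesnikov \cite{Kol} proved that this space has nonnegative Bakry--\'Emery tensor when $V$ and $W$ are convex. Hence its heat semigroup satisfies the reverse Poincar\'e inequality \cite[Theorem~4.7.2]{BGL}, which gives
\[
2t\,|(D^2\varphi)^{-1/2}\nabla e^{t\cL}g|^2\le\|g\|_\infty^2\qquad\text{for bounded }g .
\]
The associated diffusion does not explode, since its drift grows linearly. As $J$ and $\cL J$ are bounded, Dynkin's formula gives $J=e^{\cL}J-\int_0^1e^{t\cL}\cL J\,dt$. Thus $|\nabla J|\le C+C\int_0^1t^{-1/2}dt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
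Since $T_\#\mu=\nu$ and $T$ is $L$-Lipschitz with $L\ge1$, \eqref{eq:ell} gives $\ell_\nu\circ T\le L\ell_\mu$. The reverse bound is symmetric. Definition \eqref{eq:ell} also gives, for $s>0$,
\begin{equation}\label{eq:test}
\ell_\mu(x)^2\le s^2+\frac{2\eps}{\mu(B(x,s))},\qquad\text{and}\qquad s^2\mu(B(x,s))<2\eps\ \Longrightarrow\ \ell_\mu(x)>s .
\end{equation}
For $x\in H_\eta$ and $s\le h(x)$ we have $\mu(B(x,s))\asymp e^{-V(x)}s^d$. So $\ell_\mu(x)\asymp h(x)$, which proves both claims on $H_\eta$.

Let $x\notin H_\eta$ and $t=R|x-\bar x|$. The vector $\nabla V(\bar x)$ points along $x-\bar x$ and has length $\asymp R$. By convexity,
\begin{equation}\label{eq:decay}
e^{-V(x)}\le C\eps R^{d+2}e^{-ct}.
\end{equation}
The Lipschitz property gives $\ell_\mu(x)\le C(1+t)/R$. Put $s=\gamma(1+t)/R$ with $\gamma\le1/2$. On $B(x,s)$ the density is at most $C\eps R^{d+2}e^{-ct/2}$. This follows from \eqref{eq:decay} if $t>1$, and from bounded oscillation if $t\le1$. Hence
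\[
s^2\mu(B(x,s))\le C\eps\gamma^{d+2}(1+t)^{d+2}e^{-ct/2}<2\eps
\]
for a small constant $\gamma$. Now \eqref{eq:test} gives \eqref{eq:s1}, and \eqref{eq:decay} gives \eqref{eq:s2}.
\end{proof}

\subsection{Proof of Section~\ref{sec:bias}}
In the coordinates \eqref{eq:zoom}, put $\tilde V(p)=V(x_0+\lambda A^{-1/2}p)-V(x_0)$ and $\tilde W(q)=W(y_0+\lambda A^{1/2}q)-W(y_0)$. Equations \eqref{eq:marg} become
\begin{equation}\label{eq:zmarg}
\int[\tilde\xi(p,q)]_+e^{-\tilde W(q)}dq=\frac{e^{W(y_0)-V(x_0)}}{\det A},\qquad\int[\tilde\xi(p,q)]_+e^{-\tilde V(p)}dp=1 .
\end{equation}
For a function $\Phi$ with $\nabla\Phi(x_0)=y_0$ and $D^2\Phi(x_0)=A$, we write
\[
\tilde\Phi(p)=\lambda^{-2}\big[\Phi(x_0+\lambda A^{-1/2}p)-\Phi(x_0)-y_0\cdot\lambda A^{-1/2}p\big].
\]

\begin{proof}[Proof of Lemma~\ref{lem:touch}]
Constants in this proof depend only on $d$. Take $A=D^2\Phi(x_0)$. Since $\lambda\le\Lambda^{1/2}h(x_0)$, the hypotheses give
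\[
|D^{j+2}\tilde\Phi|,\ |D^j\tilde V|,\ |D^j\tilde W|\le\delta^j\quad\text{on }B(0,1/\delta),\qquad j=1,2 .
\]
Let $G(z)=\kappa_d^{-\theta}-|z|^2/2$ and $B_0=\{G\ge0\}$, so that $\int[G]_+=1$. For small $\delta$, on the dilate $4B_0$ we have $\tilde\Phi(p)=|p|^2/2+P_3(p)+O(\delta^2)$, where $P_3$ is a cubic form of size $O(\delta)$.

The touching hypothesis gives $\tilde\xi(p,q)\ge\tilde\xi(0,q)+p\cdot q-\tilde\Phi(p)$ for $|p|\le1/\delta$. So for $q,z\in2B_0$,
\begin{equation}\label{eq:t1}
\tilde\xi(q+z,q)\ge\tilde\xi(0,q)-G(q)+G(z)-P_3(q+z)-C\delta^2 .
\end{equation}
For measurable $g_1,g_2=O(\delta)$ we have
\begin{equation}\label{eq:exp}
\int_{2B_0}[G+g_1]_+e^{-g_2}=1+\int_{B_0}(g_1-Gg_2)+O(\delta^2),
\end{equation}
because $G$ and $G+g_1$ differ in sign only on a set of volume $O(\delta)$. Define
\[
Q(q)=\frac1{\Leb(B_0)}\int_{B_0}\big[P_3(q+z)+G(z)\nabla\tilde V(0)\cdot(q+z)\big]dz .
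\]
This function is odd, and it is $O(\delta)$ on $2B_0$. We claim that, for a large constant $M$ and $\delta\le1/M$,
\begin{equation}\label{eq:t2}
\tilde\xi(0,q)\le G(q)+Q(q)+M\delta^2\qquad\text{on }2B_0 .
\end{equation}
If this failed at $q$, then \eqref{eq:t1} and \eqref{eq:exp} would bound the column integral at $q$ below by $1+(M\Leb(B_0)-C)\delta^2>1$, contrary to \eqref{eq:zmarg}.

Since $\Phi$ touches $\varphi_\eps$ from above at the center of the ball, $\partial\varphi_\eps(x_0)=\{y_0\}$. By \eqref{eq:bary}, the convex set $\{\tilde\xi(0,\cdot)>0\}$ contains $0$. By \eqref{eq:t2} it misses the boundary of $2B_0$, so it lies in $2B_0$. The row equation and \eqref{eq:exp} now give
\[
e^{-\cM[\Phi](x_0)}\le1+\int_{B_0}\big(Q(q)-G(q)\nabla\tilde W(0)\cdot q\big)dq+C\delta^2 .
\]
The integrand is odd, so the integral vanishes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
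We choose $K$ large, then $N_0$ large, and finally $\eps$ small. The constants $c,C$ may depend on $\rho_0,c_0$, but not on $K,N,\eps$. Put
\[
\tau=\log^2K,\qquad\eta=\sqrt{\tau/K},\qquad h_0=\eps^{1/(d+2)},
\]
so that $h^2=h_0^2e^{\theta V}$ and $r=Nh_0\le1$.

\textbf{Step 1: the corrector.}
By \eqref{eq:D} and the bound on $\nabla J$,
\[
\cL e^{\theta V}=\theta e^{\theta V}\big[-(1-\theta)\nabla V\cdot(D^2\varphi)^{-1}\nabla V+O(\jp x)\big].
\]
Since $\theta<1$, there is a fixed $\zeta\in C_c^\infty$, $\zeta\ge0$, with $\cL e^{\theta V}\le-c\jp x^2e^{\theta V}+\zeta$. Let $g_E$ be a standard mollification of $\mathbf 1_E$ at scale $r$. It is supported in $E^r$, and $\int g_E\,d\mu\ge c$. The function
\[
g=\frac{\int\zeta\,d\mu}{\int g_E\,d\mu}\,g_E-\zeta
\]
has $\mu$-mean zero, is supported in a fixed ball $B(0,\rho)$, and satisfies $\|g\|_{C^s}\le Cr^{-s}$ for $0\le s\le3$.

By the Poincar\'e inequality for $\mu$ and the Lax--Milgram lemma, $\cL\chi=g$ has a solution with $\|\chi\|_{H^1(\mu)}\le C$. It is smooth, and local elliptic estimates give $|\chi|\le C$ on $B(0,\rho)$. The test functions $[\pm\chi-C]_+$ vanish on the support of $g$, so they have zero energy and vanish identically. Thus $|\chi|\le C$ on $\R^d$.

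On $B(0,\rho+2)$, Schauder estimates give $\|\chi\|_{C^{2,1/2}}\le Cr^{-1/2}$ and $\|\chi\|_{C^{4,1/2}}\le Cr^{-5/2}$. Interpolation yields $\|\chi\|_{C^4}\le Cr^{-2}$ there. For $|x|\ge\rho+2$, Schauder estimates on $B(x,1/\jp x)$ and Lemma~\ref{lem:monge} give $|D^k\chi(x)|\le C\jp x^k$ for $k\le4$.

\textbf{Step 2: the barrier.}
Let $\Phi=\varphi+K(h^2+h_0^2\chi)$. By Step 1 and \eqref{eq:round},
\[
\|Kh_0^2\chi\|_{C^4(H_\eta)}\le CK/N^2+CKh_0^2R^4\le1/(2L).
\]
The function $h^2$ is convex. On $H_\eta$ it satisfies $|D^k(Kh^2)|\le CKh^2\jp x^k\le C\tau\jp x^{k-2}$ for $k\le4$. Hence, on $H_\eta$,
\begin{equation}\label{eq:Phi}
D^2\Phi\succeq\tfrac1{2L}I,\qquad|D^k\Phi|\le C\tau\jp x^{k-2}\quad(1\le k\le4).
\end{equation}
Concavity of $\log\det$ and convexity of $W$ give
\begin{equation}\label{eq:super}
\cM[\Phi]\le\cL(\Phi-\varphi)\le-cK\jp x^2h^2\qquad\text{on }H_\eta\setminus E^r .
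\end{equation}
Let $x_0$ maximize $\varphi_\eps-\Phi$ over the compact set $H_\eta$. Put $y_0=\nabla\Phi(x_0)$ and $\omega=\jp{x_0}$. It suffices to show that $x_0\in E^r$. Indeed, $x_0$ minimizes $u+(\Phi-\varphi)$, we have $|\Phi-\varphi|\le CKh^2$, and $h\le C\min h$ on $E^r$. Suppose then that $x_0\notin E^r$.

\textbf{Step 3: interior contact is impossible.}
Suppose $B(x_0,1/\omega)\subset H_\eta$. By \eqref{eq:Phi}, Lemma~\ref{lem:touch} applies with $\Lambda=C\tau$, because $\delta\le C\tau^3\eta$ is small for large $K$. It gives $\cM[\Phi](x_0)\ge-C\tau^6\omega^2h(x_0)^2$. For large $K$ this contradicts \eqref{eq:super}.

\textbf{Step 4: contact near the boundary is impossible.}
In the remaining case, $|x_0|\asymp R$ and $h(x_0)\asymp\eta/R$. Let $n=\nabla W(T(x_0))$ and $e=n/|n|$. By \eqref{eq:D}, $|n|\asymp R$ and $n\cdot\nabla V(x_0)\ge cR^2$. Also
\[
y_0-T(x_0)=\theta Kh(x_0)^2\nabla V(x_0)+O(1/R),
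\]
so $n\cdot(y_0-T(x_0))\ge c\tau-C$. Convexity of $W$ at $T(x_0)$ and $|J|\le C$ give
\begin{equation}\label{eq:Wlow}
W(y)\ge V(x_0)+c\tau-C+n\cdot(y-y_0)\qquad\text{for all }y .
\end{equation}
Put $s=1/(\tau R)$. Since $e\cdot\nabla V(x_0)\ge cR$, there is a constant $\gamma\in(0,1/3)$ such that
\[
B(x_0-se,3\gamma s)\subset\{V\le V(x_0)\}\subset H_\eta .
\]
For $x$ in this ball, maximality of $x_0$ and \eqref{eq:Phi} give
\[
\xi(x,y)\ge\xi(x_0,y)+(x-x_0)\cdot(y-y_0)-Cs/R .
\]
Fix $y$ and write $y-y_0=|y-y_0|e'$ with $|e'|=1$. The smaller ball $B'=B(x_0-se+2\gamma se',\gamma s)$ satisfies
\[
\eps/\mu(B')\le Ch(x_0)^{d+2}s^{-d}\le C\eta^{d+2}\tau^{d+1}s/R\le s/R
\]
for large $K$. Restricting the column integral at $y$ to $B'$, we obtain
\[
\xi(x_0,y)+s\big(\gamma|y-y_0|-e\cdot(y-y_0)\big)\le Cs/R .
\]
So every $y\in S_{x_0}$ satisfies $n\cdot(y-y_0)\ge cR|y-y_0|-C$ and $\xi(x_0,y)\le s(|y-y_0|+C/R)$. Inserting these bounds and \eqref{eq:Wlow} in the row equation at $x_0$ gives
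\[
\eps\le Ce^{-V(x_0)-c\tau}\int s\big(|z|+1/R\big)e^{-cR|z|}dz\le C\eps\,e^{-c\tau}\eta^{-d-2}.
\]
But $e^{-c\tau}\eta^{-d-2}\le e^{-c\log^2K}K^{(d+2)/2}\to0$ as $K\to\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We first bound the mean-squared bias, following \cite[Lemma~3.5]{NNN}. In the notation of Theorem~\ref{thm:self}, $\QOT_\eps(\mu,\mu)$ is the integral of $\frac12|x-v|^2+\frac12\xi(x,v)$ under the self-transport optimizer. Hence
\[
\QOT_\eps(\mu,\mu)\le2\int f\,d\mu\le\int\ell_\mu^2\,d\mu\le C\int h^2d\mu\le C\eps^\theta .
\]
Push that optimizer forward by $(x,v)\mapsto(x,T(v))$. The penalty is unchanged, and $D_\varphi(x,T(v))\le\frac L2|x-v|^2$. The cost of any $\pi\in\Pi(\mu,\nu)$ is $\OT(\mu,\nu)+\int D_\varphi\,d\pi$. So optimality of $\pi_\eps$ and \eqref{eq:D} give $\int|y-T(x)|^2d\pi_\eps\le C\eps^\theta$.

Call a pair $(x,y)$ \emph{far} if $|y-T(x)|>r/2$, and \emph{near} otherwise. Far pairs have mass at most $C/N^2$. Let $m(z)$ be the mass of the far pairs with $x\in B(z,2r)$ or $y\in B(T(z),2r)$. Fubini's theorem gives $\int m(z)\,dz\le Cr^d/N^2$. Hence
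\[
\mathcal G=\{z\in B(0,1):m(z)\le r^d/N\}
\]
has volume at least $\omega_d/2$ for large $N$.

Fix $z\in\mathcal G$ and let $x_*$ minimize $u$ on $B(z,r)$. Since $u-\frac L2|\cdot|^2$ is concave, $u\le u(x_*)+Lr^2/2$ on a half of the ball $B(x_*,r)$. This half-ball has $\mu$-mass at least $cr^d$. For large $N$, the near pairs that start in it have mass at least $cr^d/2$. Almost every such pair has $u(x)+w(y)>D_\varphi(x,y)\ge0$. Therefore
\[
Y=\{y\in B(T(z),Cr):w(y)\ge-u(x_*)-Lr^2/2\}
\]
has $\nu(Y)\ge cr^d/2$. For $x\in B(z,r)$, the row equation gives $\eps\ge\nu(Y)(u(x)-u(x_*)-Cr^2)$. As $\eps\le r^{d+2}$, the oscillation of $u$ on $B(z,r)$ is at most $Cr^2$. The same argument bounds the oscillation of $w$ on $B(T(z),r)$.

Finally, for large $N$ there is a near pair with $x\in B(z,r/(2L))$ and $\xi(x,y)>0$. It satisfies $y\in B(T(z),r)$ and $u(x)+w(y)>0$. The two oscillation bounds complete the proof.
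\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: lower bounds inside the horizon.}
Choose the additive constant so that $0$ is a $\mu$-median of $z\mapsto\min_{B(z,r)}u$ on $\mathcal G$. Let $\mathcal G_+$ and $\mathcal G_-$ be the parts of $\mathcal G$ where this function is nonnegative and nonpositive. Then $u\ge0$ on $(\mathcal G_+)^r$, and $w\ge-Cr^2$ on $(T\mathcal G_-)^r$ by Lemma~\ref{lem:good}. The sets $\mathcal G_+$ and $T\mathcal G_-$ lie in a fixed ball, and $\mu(\mathcal G_+),\nu(T\mathcal G_-)\ge c$ independently of $N$. We fix $N$ large and apply Proposition~\ref{prop:barrier} and its mirror image. For a fixed $\eta>0$ this gives
\begin{equation}\label{eq:low}
u\ge-Ch^2\ \text{ on }H_\eta,\qquad w\ge-Ch_\nu^2\ \text{ on }H^\nu_\eta .
\end{equation}

\textbf{Step 2: upper bounds everywhere.}
Given $x$, let $\bar y$ be the nearest point of $H^\nu_\eta$ to $T(x)$, and put $s=h_\nu(\bar y)$. By Lemma~\ref{lem:scale}, $s+|T(x)-\bar y|\le C\ell_\mu(x)$. By convexity and \eqref{eq:round}, the set $Y=H^\nu_\eta\cap B(\bar y,s)$ contains a ball of radius $cs$, so $\nu(Y)\ge c\eps/s^2$. By \eqref{eq:low}, $\xi(x,\cdot)\ge u(x)-C\ell_\mu(x)^2$ on $Y$. The row equation gives $u(x)\le C\ell_\mu(x)^2$. Symmetrically $w\le C\ell_\nu^2$, and so
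\begin{equation}\label{eq:slack}
\xi(x,y)\le C\ell_\mu(x)^2+C\ell_\nu(y)^2-\tfrac1{2L}|y-T(x)|^2 .
\end{equation}

\textbf{Step 3: lower bounds everywhere.}
Let $k_x$ be the Lebesgue density of $\pi^x_\eps$. By \eqref{eq:slack} and \eqref{eq:s2},
\begin{equation}\label{eq:k}
k_x(y)\le C\,\frac{\ell_\mu(x)^2+\ell_\nu(y)^2}{\ell_\nu(y)^{d+2}}\,e^{-cR\ell_\nu(y)} .
\end{equation}
Suppose $y\in S_x$ and $|y-T(x)|\ge M\ell_\mu(x)$, with $M$ a large constant. Then \eqref{eq:slack} and the Lipschitz property of $\ell_\nu$ give $\ell_\nu(y)\asymp|y-T(x)|$. Hence
\begin{equation}\label{eq:tail}
k_x(y)\le C|y-T(x)|^{-d}e^{-cR|y-T(x)|}\qquad\text{whenever }|y-T(x)|\ge M\ell_\mu(x).
\end{equation}
If $x\notin H_\eta$, then $R\ell_\mu(x)\ge c$. By \eqref{eq:tail}, $\pi^x_\eps$ gives mass at least $1/2$ to $B(T(x),C\ell_\mu(x))$ for a large constant $C$. For a point $y\in S_x$ in this ball, $u(x)>-w(y)\ge-C\ell_\mu(x)^2$. With \eqref{eq:low} and symmetry, this proves \eqref{eq:pot}.

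\textbf{Step 4: sections.}
Let $y\in S_x$, $h=h(x)$ and $s=\min\{h,1/\jp x\}$. On $B(x,s)$ we have $|u|\le Ch^2$, and therefore
\[
\xi(x',y)\ge\xi(x,y)+(x'-x)\cdot(y-T(x))-Ch^2 .
\]
There is a ball of radius $s/4$ inside $B(x,s)$ on which the middle term is at least $\frac s2|y-T(x)|$. Its $\mu$-mass is at least $c\eps s^dh^{-d-2}$. The column equation at $y$ gives $s|y-T(x)|\le Ch^2+Ch^{d+2}s^{-d}$, which implies \eqref{eq:sec}.

\textbf{Step 5: conditional moments.}
The upper bound in \eqref{eq:cond} follows from \eqref{eq:sec} if $x\in H$. Otherwise it follows from \eqref{eq:tail} and $1/R\le C\ell_\mu(x)$. On $B(T(x),c\ell_\mu(x))$ we have $\ell_\nu\asymp\ell_\mu(x)$, so $k_x\le C\ell_\mu(x)^{-d}$ by \eqref{eq:k}. After decreasing $c$, this ball has mass at most $1/2$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
By \eqref{eq:cond} we must estimate $\int\ell_\mu^md\mu$. Polar coordinates show that the shell $\{t\le V-V(0)\le t+1\}$ has volume $\asymp(1+t)^{d/2-1}$ for $t\ge0$. The contribution of $H$ is comparable to
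\[
\eps^{\frac m{d+2}}\int_H\exp\Big(\big(\tfrac m{d+2}-1\big)V\Big)dx .
\]
This has order $\eps^{m/(d+2)}$ if $m<d+2$, and order $\eps R^d$ if $m=d+2$. If $m>d+2$, it is comparable to its outermost shell, which contributes $R^{-m}\cdot\eps R^{d+2}\cdot R^{d-2}=\eps R^{2d-m}$.

On the $j$-th shell outside $H$, we have $\ell_\mu\le C(1+j)/R$ and $e^{-V}\le C\eps R^{d+2}e^{-j}$. These shells contribute $O(\eps R^{2d-m})$ in total, which does not change the order in any of the three cases.
\end{proof}

\subsection{Proof of Section~\ref{sec:hor}}
\begin{proof}[Proof of Proposition~\ref{prop:flare}]
Let $x\ne0$ and $e=\nabla V(x)/|\nabla V(x)|$. We may assume that $S_x$ is bounded. By \eqref{eq:bary}, there is $t\in(0,\diam S_x]$ such that $y=T_\eps(x)+te$ satisfies $\xi(x,y)=0$. The subgradient inequality gives $\xi(x+z,y)\le t\,e\cdot z$ for all $z$. The column equation and strong convexity of $V$ then yield
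\[
\eps\le te^{-V(x)}\int[e\cdot z]_+\exp\big(-\nabla V(x)\cdot z-\tfrac\alpha2|z|^2\big)dz\le\frac{te^{-V(x)}}{|\nabla V(x)|^2}\Big(\frac{2\pi}\alpha\Big)^{\frac{d-1}2}.
\]
For the last claim, let $|x|\to\infty$ and use $|y-T(x)|\le\sqrt{1+L^2}\,\dist((x,y),\gr T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Suppose $b\ne0$. After a rotation, $b=|b|e_1$. The substitution
\begin{equation}\label{eq:norm}
p'=|b|p+(d+2)\log|b|\,e_1,\qquad(U',Z')(p')=|b|^2(U,Z)(p)
\end{equation}
is a bijection between $b$-admissible and $e_1$-admissible pairs. So we take $b\in\{0,e_1\}$.

Repeat Step 4 of the proof of Theorem~\ref{thm:main} on the ball of radius $e^{b\cdot p/(d+2)}$ about $p$. For each $t$, this gives
\begin{equation}\label{eq:lsec}
\Xi(p,q)>0\ \text{ and }\ b\cdot p\le t\quad\Longrightarrow\quad|p-q|\le C_t\,e^{b\cdot p/(d+2)} .
\end{equation}
The same holds with the variables exchanged. Here and below, constants may depend on the pair. In particular sections are bounded, and the argument before \eqref{eq:bary} shows that $\frac12|\cdot|^2-U$ and $\frac12|\cdot|^2-Z$ are convex.

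\textbf{Step 1: the case $b=0$.}
Now $U$ and $Z$ are bounded and semiconcave, hence Lipschitz. Fix $z$, and let $k$ be the larger of the suprema of $U(\cdot+z)-U$ and $Z-Z(\cdot+z)$. Translate along a maximizing sequence and pass to a locally uniform limit. By \eqref{eq:lsec} the limit pair is admissible. For this pair both differences are at most $k$, and one of the closed sets
\[
X=\{U(\cdot+z)-U=k\},\qquad Y=\{Z-Z(\cdot+z)=k\}
\]
is nonempty.

If $p\in X$, then $\Xi(p+z,\cdot+z)\ge\Xi(p,\cdot)$, and the two positive parts have the same integral. Thus $\{\Xi(p,\cdot)>0\}\subset Y$. Likewise $q\in Y$ implies $\{\Xi(\cdot,q)>0\}\subset X$. So $X$ is nonempty and open, hence $X=\R^d$, and boundedness forces $k=0$. For the original pair we get $U(\cdot+z)\le U$ and $Z\le Z(\cdot+z)$ for every $z$. Both functions are therefore constant.

\textbf{Step 2: for $b=e_1$, two pairs differ sublinearly.}
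Let $(U_1,Z_1)$ and $(U_2,Z_2)$ be admissible, with slacks $\Xi_1,\Xi_2$. Let $s=p_1$ be large. Integrating first over $q_2,\dots,q_d$, we find
\[
\int_{q_1>s^{1/3}}[\Xi_1(p,q)]_+e^{-q_1}dq\le C\int_{s^{1/3}}^\infty(s^2+t^2)^{\frac{d+1}2}e^{-t}dt\le s^{-3}.
\]
On $\{q_1\le s^{1/3}\}$ we have $|Z_1-Z_2|\le Cs^{2/3}$ and $\Xi_1(p,\cdot)\le Cs^2$. If $U_2(p)-U_1(p)\ge s^{3/4}$, then on this set $\Xi_2\ge\Xi_1+1$, so $[\Xi_2]_+\ge(1+cs^{-2})[\Xi_1]_+$. The row equations would give $1\ge(1+cs^{-2})(1-s^{-3})$, which is false for large $s$. By symmetry,
\begin{equation}\label{eq:sublin}
|U_1-U_2|(p),\ |Z_1-Z_2|(p)\le p_1^{3/4}\qquad\text{for large }p_1 .
\end{equation}

\textbf{Step 3: sliding.}
For $\sigma\in(0,1)$ put $\Xi^\sigma(p,q)=\Xi_2(p+\sigma e_1,q-\sigma e_1)$. Its row integrals equal $e^{-\sigma}$ and its column integrals equal $e^\sigma$. Moreover $\Xi^\sigma-\Xi_1=a(p)-a'(q)$, where
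\[
a(p)=U_2(p+\sigma e_1)-U_1(p)-2\sigma p_1-2\sigma^2,\qquad a'(q)=Z_1(q)-Z_2(q-\sigma e_1)-2\sigma q_1 .
\]
The function $p_1\mapsto p_1^2/2-U_2(p)$ is convex, and it is bounded on $[-1,0]$ uniformly in the other coordinates. Its slopes on $[0,\infty)$ are therefore bounded below. Hence $U_2(p+\sigma e_1)-U_2(p)\le\sigma p_1+C$ for $p_1\ge0$, and the same holds for $Z_2$. With \eqref{eq:sublin}, this shows that $a$ and $a'$ tend uniformly to $-\infty$ as the first coordinate tends to $+\infty$.

Fix a large $t$. By \eqref{eq:lsec}, neither $\Xi_1$ nor $\Xi_2$ is positive at a pair with one first coordinate below $-t$ and the other at least $-t+1$. The supremum $k$ of $\max\{a,a'\}$ over $\{p_1\ge-t\}$ is finite. It is approached along a sequence with bounded first coordinates, along which the sections have bounded mass.

Suppose $a(p^j)\to k$ with $p_1^j\ge-t+3$. Then $\Xi^\sigma(p^j,\cdot)\ge\Xi_1(p^j,\cdot)-o(1)$ on $\{\Xi_1(p^j,\cdot)>0\}$. Integrating gives $e^{-\sigma}\ge1$, which is false. Suppose instead $a'(q^j)\to k$ with $q^j_1\ge-t+3$. Then $\Xi_1(\cdot,q^j)\ge\Xi^\sigma(\cdot,q^j)-o(1)$ on $\{\Xi^\sigma(\cdot,q^j)>0\}$. This gives $1\ge e^\sigma$, which is also false.

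So $k$ is approached in the slab $-t\le p_1\le-t+3$, and $k\le Ce^{-\theta t}+2\sigma t$ with $C$ independent of $\sigma$ and $t$. Letting $\sigma\to0$ and then $t\to\infty$ gives $U_2\le U_1$ and $Z_1\le Z_2$. Exchanging the two pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
\textbf{Step 1: the data converge.}
By \eqref{eq:round}, $|x_n|\le CR$. Since $\lambda_n\asymp h(x_n)$ and $|b_n|\asymp h(x_n)|x_n|$, we see that $\lambda_n\to0$ and that $b_n$ is bounded. If $Rh(x_n)\to0$, then $b=0$. If $Rh(x_n)$ is bounded below along a subsequence, then $|x_n|\ge cR$ along it, and $b\ne0$.

The Hessians of $\tilde V_n$ and $\tilde W_n$ are $O(\lambda_n^2)$. By \eqref{eq:D}, their gradients at $0$ are $b_n$ and $b_n+O(\lambda_n)$. So both converge locally uniformly to $p\mapsto b\cdot p$.

By Lemma~\ref{lem:monge}, the functions $\tilde\varphi_n$ are uniformly convex and locally bounded in $C^5$, and $|\log\det D^2\tilde\varphi_n(p)|\le C\lambda_n|p|$. Any limit is an entire convex classical solution of $\det D^2\tilde\varphi=1$. By the J\"orgens--Calabi--Pogorelov theorem \cite{Fig}, such a function is a quadratic polynomial. The normalization at $0$ makes it $|p|^2/2$. The rescaling of $D_\varphi$ is $\tilde\varphi_n(p)+\tilde\varphi_n^*(q)-p\cdot q$, so it converges locally uniformly to $\frac12|p-q|^2$.

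\textbf{Step 2: limits are admissible.}
Put
\[
U_n(p)=\lambda_n^{-2}u(x_n+\lambda_nA_n^{-1/2}p),\qquad Z_n(q)=\lambda_n^{-2}w(T(x_n)+\lambda_nA_n^{1/2}q).
\]
By \eqref{eq:pot} and $\ell_\mu\le Ch$, we have $|U_n|\le Ce^{\theta\tilde V_n}$. If $b\ne0$, then $R\lambda_n$ is bounded above and below. In that case \eqref{eq:s2} reads $(R\ell_\mu)^{d+2}e^{cR\ell_\mu}\le Ce^{\tilde V_n}$, so also $|U_n|\le C(1+[\tilde V_n]_+)^2$. The same bounds hold for $Z_n$ with $\tilde W_n$.

These functions are uniformly semiconcave, so a subsequence converges locally uniformly to a pair that is $O(\Gamma(b\cdot p))$. Both right sides of \eqref{eq:zmarg} equal $1$. By \eqref{eq:sec} and its mirror image, the rescaled sections over a fixed point stay in a bounded set. We can thus pass to the limit in \eqref{eq:zmarg}, and the limit pair is $b$-admissible.

\textbf{Step 3: identification.}
If $b=0$, the pair is constant by Lemma~\ref{lem:rigid}, and the row equation gives $U+Z=\kappa_d^{-\theta}$.

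Apply Step 2 to $\mu=\nu=N(0,I)$, choosing $x_n$ on the first axis with $b_n=e_1$. This shows that an $e_1$-admissible pair exists. By uniqueness, it is invariant under exchanging $U$ and $Z$, and under translations orthogonal to $e_1$. So $U(p)=Z(p)=F(p_1)$ for some $F$. For pairs of this form, integrating over $q_2,\dots,q_d$ shows that the two marginal equations are equivalent to \eqref{eq:F}. This proves that $F$ exists and is unique.

In the Gaussian example, Theorem~\ref{thm:self} gives $\xi(x,x)\ge\ell_\mu(x)^2/(d+2)$. At a fixed rescaled position, $\ell_\mu/\lambda_n$ is bounded below by Lemma~\ref{lem:scale}. Hence $F>0$.

By \eqref{eq:norm}, the unique $b$-admissible pair for $b\ne0$ is $(F_b,F_b)$. All subsequential limits of $\tilde\xi_n$ therefore coincide, and the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Write $P=P(x)$ and $D=D_\varphi(x,\cdot)$. For large $t_0$, Lemma~\ref{lem:scale} gives $\dist(T(x),H^\nu)\asymp t/R$. By \eqref{eq:D}, we have $P\in\partial H^\nu$ and
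\[
|P-T(x)|\asymp t/R,\qquad D(P)\asymp t^2/R^2,\qquad|\nabla D(P)|\le Ct/R .
\]
The ball $B(P,1/R)$ has $\nu$-mass at least $c\eps R^2$. On it, $w\ge-C/R^2$ and $D\le D(P)+Ct/R^2$. The row equation gives
\begin{equation}\label{eq:uup}
u(x)\le D(P)+Ct/R^2 .
\end{equation}
Let $Y=\{y:R\ell_\nu(y)\le M_1\log t\}$. Use \eqref{eq:k} inside $B(T(x),M\ell_\mu(x))$ and \eqref{eq:tail} outside it. For large constants $M_1$ and $t_0$, we get
\[
\pi^x_\eps(\R^d\setminus Y)\le Ct^{d+2-cM_1}+Ce^{-ct}\le1/t .
\]
Let $y\in Y\cap S_x$. Then $w(y)\le C\log^2t/R^2$, and by \eqref{eq:s1} there is $\bar y\in H^\nu$ with $|y-\bar y|\le C\log t/R$. Optimality of $P$ gives $\nabla D(P)\cdot(\bar y-P)\ge0$. Since $D$ is $L^{-1}$-strongly convex,
\[
u(x)>D(y)-w(y)\ge D(P)+\frac{|y-P|^2}{2L}-\frac{Ct\log t}{R^2}.
\]
Together with \eqref{eq:uup}, this bounds both $|y-P|$ and $|u(x)-D(P)|$ as claimed. For large $t_0$ it follows that $u(x)\ge ct^2/R^2$.
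\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
The outer inclusions follow from \eqref{eq:slack} and \eqref{eq:sec}. For the inner ones, note that $\ell_\nu(y)\le L\ell_\mu(x)+|y-T(x)|$. So it suffices to show that $\xi(x,y)>0$ whenever $|y-T(x)|\le c\ell_\mu(x)$.

If this fails, there are $\eps_n\to0$, marginals satisfying Assumption~\ref{as} with the same $\alpha,\beta$, and points with $|y_n-T(x_n)|=o(\ell_\mu(x_n))$ and $\xi(x_n,y_n)\le0$. After passing to a subsequence, one of two cases holds.

If $R\ell_\mu(x_n)\to\infty$, then Theorem~\ref{thm:clip} and its mirror image give $u(x_n)\ge c\ell_\mu(x_n)^2$ and $w(y_n)\ge0$. Since $D_\varphi(x_n,y_n)=o(\ell_\mu(x_n)^2)$, this is a contradiction.

If $R\ell_\mu(x_n)$ is bounded, then $\dist(x_n,H)=O(1/R)$ by \eqref{eq:s1}. So $Rh(x_n)$ is bounded, and $\ell_\mu(x_n)\le C\lambda_n$. Along a further subsequence, Theorem~\ref{thm:profile} gives $\lambda_n^{-2}\xi(x_n,y_n)\to2F_b(0)>0$, again a contradiction.
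\end{proof}

\subsection{Proof of Section~\ref{sec:affine}}
\begin{proof}[Proof of Theorem~\ref{thm:self}]
By translation we take $x=0$. Let $\sigma$ be $\mu$ conditioned on $S_0$, and put
\[
a(y)=\xi(0,y),\qquad\bar a=\int a\,d\sigma=\frac\eps{\mu(S_0)},\qquad\bar y=\int y\,d\sigma,\qquad z=y-\bar y .
\]

\textbf{Step 1: the upper bound.}
We have the identity $\xi(y,y')=a(y)+a(y')-2f(0)+y\cdot y'$. The row equation at $y$ gives $\int[\xi(y,\cdot)]_+d\sigma\le\bar a$. Define
\[
k(y)=2\bar a-\int\xi(y,\cdot)\,d\sigma=\bar a+2f(0)-a(y)-y\cdot\bar y .
\]
Then $k\ge\bar a$ and $\int|\xi(y,\cdot)|\,d\sigma\le k(y)$. The mean of $k$ is $\bar k=2f(0)-|\bar y|^2$, so $f(0)>0$. The base point was arbitrary, so $f>0$ everywhere. The row equation now gives $\int[f(x)-\frac12|x-y|^2]_+\mu(dy)\le\eps$, which is the upper bound.

\textbf{Step 2: the lower bound.}
In terms of $k$, and with $z'=y'-\bar y$,
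\[
\xi(y,y')=\bar k+2\bar a-k(y)-k(y')+z\cdot z' .
\]
Let $g=z/k$, $v=\int g\,d\sigma$ and $\Sigma=\int zz^\top k^{-1}d\sigma$. These are finite because $k\ge\bar a$. Since $\int kg\,d\sigma=0$ and $\xi$ is symmetric,
\[
(\bar k+2\bar a)|v|^2+\tr\Sigma^2=\iint\xi(y,y')\,g(y)\cdot g(y')\,d\sigma\,d\sigma\le\int k|g|^2d\sigma=\tr\Sigma .
\]
Using $\tr\Sigma^2\ge2\tr\Sigma-d$, we get $\tr\Sigma\le d-\bar k|v|^2$.

Put $\rho^2=2(d+2)f(0)=(d+2)(\bar k+|\bar y|^2)$. Jensen's inequality gives $\int k^{-1}d\sigma\ge1/\bar k$. Therefore
\begin{align*}
\int\frac{\rho^2-|y|^2}{k}\,d\sigma&=(\rho^2-|\bar y|^2)\int\frac{d\sigma}k-2\bar y\cdot v-\tr\Sigma\\
&\ge d+2+\frac{|\bar y|^2}{\bar k}-2\bar y\cdot v+\bar k|v|^2-d\ \ge\ 2 .
\end{align*}
Since $0<\bar a/k\le1$, it follows that $\int[\rho^2-|y|^2]_+d\mu\ge2\bar a\,\mu(S_0)=2\eps$. Thus $\ell_\mu(0)\le\rho$.

\textbf{Step 3: sharpness.}
For $\mu=\delta_0$ we have $2f(x)=|x|^2+\eps$ and $\ell_\mu(x)^2=|x|^2+2\eps$. Their ratio tends to $1$ as $|x|\to\infty$.

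Now let $\mu$ be uniform on the vertices of a regular simplex inscribed in the unit sphere, and let $\eps=1/d$. Distinct vertices have inner product $-1/d$, so \eqref{eq:marg} holds with $\varphi_\eps=-\eps/2$ on the vertices. Then $2f(0)=1/d$ and $\ell_\mu(0)^2=(d+2)/d$, so the lower bound is attained.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
As observed in \cite{NNN}, the map $(x,T(v))\mapsto(A^{1/2}x,A^{1/2}v)$ carries $\Pi(\mu,\nu)$ bijectively onto $\Pi(\mu_A,\mu_A)$ and preserves the penalty. Also $D_\varphi(x,T(v))=\frac12|A^{1/2}(x-v)|^2$, so the map changes the cost by a constant. It therefore carries $\pi_\eps$ to the self-transport optimizer of $\mu_A$. Applying Theorem~\ref{thm:self} to $\mu_A$ gives both implications.
\end{proof}

\end{document}
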